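\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1in,left=1in,right=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Orth}{O}

\begin{document}

\title{A short proof of orbit recovery for spherical functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Consider a real function on $R$ concentric spheres in $\R^n$, bandlimited to degree $L$ on each sphere. Bendory, Edidin, Katz and Kreymer gave a condition on $R$ under which the rotation invariants of degree at most three determine a generic such function up to $\Orth(n)$. We give a short and elementary proof of their theorem for all $n,L\geq2$, under the weaker condition $R\geq m_L/L$, where $m_L$ is the dimension of the space of spherical harmonics of degree $L$. The proof exhibits one signal for which frequency marching visibly succeeds. It rests on factoring a monomial into its odd-indexed and even-indexed variables, and uses no representation theory or Clebsch--Gordan coefficients. For fixed $n\geq 3$, it shows that $O(L^{\lfloor n/2\rfloor-1})$ shells suffice. For $n=3$, it shows without computer verification that three shells determine the generic $\SO(3)$ orbit.
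\end{abstract}

\section{Introduction}

An orbit recovery problem asks for a signal, up to the action of a group, given the values of some invariant polynomials. The degree of these polynomials matters in applications. When one observes randomly rotated and very noisy copies of a signal, as in models of cryo-electron tomography, the number of observations needed is governed by the lowest degree at which the invariants identify the orbit~\cite{BBKNPW}.

This paper concerns the action of $\SO(n)$ on
\[
V_L=(\mathbf{L}^2(S^{n-1})_L)^R,
\]
the space of real functions on $R$ spherical shells that are $L$-bandlimited on each shell. The main theorem of Bendory, Edidin, Katz and Kreymer~\cite[Theorem~2.1]{BEKK} states that invariants of degree at most three determine the $\Orth(n)$ orbit of a generic element of $V_L$ when
\begin{equation}\label{eq.oldbound}
R\geq\frac{m_L+\lceil L/2\rceil-1}{L-1},
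\end{equation}
where $m_L$ is the dimension of the space of spherical harmonics of degree $L$. Our purpose is to give a simpler proof.

As in~\cite{BBKNPW,BEKK}, we use frequency marching. Once the components of degree less than $\ell$ are known, the cubic invariants give linear equations for the components of degree $\ell$. The difficulty is to show that these equations have full rank, and it is enough to do so for one signal. We obtain such a signal by working modulo $|x|^2$. Harmonic polynomials can then be replaced by monomials, and the coupling of two frequencies becomes ordinary multiplication. We place on the shells the monomials that involve only odd-indexed variables or only even-indexed variables. Every monomial of degree at least two is a product of two of these, and full rank follows. It then remains only to count the shells used.

The results are stated in Section~\ref{sec:results}. Section~\ref{sec:invariant} records the one textbook fact we need and lists the invariants. The main theorem is proved in Section~\ref{sec:proof}, and Section~\ref{sec:so3} treats $\SO(3)$.

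\section{Problem formulation and statement of results}\label{sec:results}

\subsection{Formulation of the problem}

Let $n\geq2$. Write $P_\ell$ for the space of real homogeneous polynomials of degree $\ell$ in $x_1,\dots,x_n$, and $H_\ell\subset P_\ell$ for the harmonic ones. Then
\begin{equation}\label{eq.dim}
m_\ell:=\dim H_\ell=\dim P_\ell-\dim P_{\ell-2},
\end{equation}
where $P_{-1}=P_{-2}=0$. By definition $\mathbf{L}^2(S^{n-1})_L=H_0\oplus\dots\oplus H_L$. A signal $f\in V_L$ is thus a family of components $f^\ell[r]\in H_\ell$, with $0\leq\ell\leq L$ and $1\leq r\leq R$. An element $g\in\Orth(n)$ acts on each component by $(g\cdot p)(x)=p(g^{-1}x)$.

A property holds for \emph{generic} $f$ if it holds on a nonempty Zariski open subset of $V_L$. A set of invariants \emph{determines} an orbit of $f$ if every $u\in V_L$, generic or not, on which they take the same values as on $f$ lies in that orbit.

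Call a monomial \emph{reduced} if it is not divisible by $x_1^2$. By~\eqref{eq.dim}, there are $m_\ell$ reduced monomials of degree $\ell$. Call a reduced monomial \emph{pure} if it involves only $x_1,x_3,x_5,\dots$ or only $x_2,x_4,x_6,\dots$. For $\ell\geq1$, let $r_\ell$ be the number of pure monomials of degree $\ell$.

\subsection{Main results}

\begin{thm}\label{thm.main}
Let $n,L\geq2$. If $R\geq m_L/L$, then the $\SO(n)$-invariants of degree at most three determine the $\Orth(n)$ orbit of a generic $f\in V_L$. When $n\geq3$, the same conclusion holds whenever $R\geq r_{L-1}$.
\end{thm}

The right side of~\eqref{eq.oldbound} exceeds $m_L/L$, so this contains~\cite[Theorem~2.1]{BEKK}. For $L\leq1$, the first step of the proof shows that no condition on $R$ is needed. We also recover~\cite[Theorem~2.2]{BEKK}.

\begin{thm}[The $\SO(3)$ case]\label{thm.so3}
Let $n=3$, $L\geq0$ and $R\geq3$. Then the $\SO(3)$-invariants of degree at most three determine the $\SO(3)$ orbit of a generic $f\in V_L$.
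\end{thm}

\begin{remark}\label{rem.growth}
For $n=3,4,5$ and $L\geq2$, the number $r_{L-1}$ equals $3$, $L+2$ and $3L-1$, respectively. In general, there are $k=\lfloor n/2\rfloor$ even-indexed variables and at most $k$ odd-indexed variables other than $x_1$. Hence $r_{L-1}\leq3\binom{L+k-2}{k-1}$. For fixed $n\geq3$ this is $O(L^{\lfloor n/2\rfloor-1})$, whereas the bound~\eqref{eq.oldbound} has order $L^{n-3}$.
\end{remark}

\subsection{Related work}

Frequency marching over $\SO(3)$ was proposed by Bandeira et al.~\cite{BBKNPW}, who checked the rank condition by computer for three shells and degrees up to $16$. Liu and Moitra~\cite{LM} analyzed its stability when the low frequencies are given. Edidin and Satriano~\cite{ES} proved generic recovery over $\SO(3)$ for $R\geq L+2$. For $n=2$, the method is classical bispectrum inversion; see~\cite{BBMZS}.

The closest work is~\cite{BEKK}, and we keep its outline: fix the first band from its Gram matrix, then march using triples of degrees $(i,\ell-i,\ell)$. There, the invariants are constructed by highest weight theory, and the rank of a subsystem of the equations is studied over a field of rational functions; see Remark~\ref{rem.subsystem} for a difficulty with that step. The low degrees for $\SO(3)$ rely on the computation in~\cite{BBKNPW}. The same rank argument is used in the later papers~\cite{BEKKS,cryo}. It is observed in~\cite[Remark~4.3]{BEKK} that a single example would establish full rank for the system that uses all pairs of shells, but that the Clebsch--Gordan coefficients make one hard to find. Our contribution is such an example, under the hypothesis $R\geq r_{L-1}$.

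Writing all monomials as products from a small set, with each factor involving about half of the variables, is a known device in arithmetic complexity; see Lovett~\cite{Lovett}.

\section{Harmonic polynomials and their invariants}\label{sec:invariant}

Put $\langle p,q\rangle=\int_{S^{n-1}}pq$, an $\Orth(n)$-invariant inner product on $P_\ell$. We use the following standard fact~\cite[Chapter~5]{ABR}:
\begin{equation}\label{eq.decomp}
P_\ell=H_\ell\oplus|x|^2P_{\ell-2},\quad\text{and the two summands are orthogonal.}
\end{equation}
Write $p\equiv q$ if $|x|^2=x_1^2+\dots+x_n^2$ divides $p-q$. We need three observations.
\begin{enumerate}
\item[(a)] Every $p\in P_\ell$ is congruent to some $\widetilde p\in H_\ell$.
\item[(b)] If $p\equiv q$ in $P_\ell$ and $h\in H_\ell$, then $\langle p,h\rangle=\langle q,h\rangle$.
\item[(c)] Every $p\in P_\ell$ is congruent to a linear combination of reduced monomials of degree $\ell$.
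\end{enumerate}
The first two follow from~\eqref{eq.decomp}. For the third, repeatedly replace $x_1^2$ by $-(x_2^2+\dots+x_n^2)$.

For $n\geq3$, the proof of Theorem~\ref{thm.main} uses only the polynomials
\begin{equation}\label{eq.invariants}
f^0[r],\qquad \langle f^1[s],f^1[t]\rangle,\qquad \langle f^i[s]\,f^{\ell-i}[t],\,f^\ell[r]\rangle,
\end{equation}
where $1\leq i<\ell\leq L$ and $1\leq r,s,t\leq R$. They have degrees one, two and three in $f$. They are $\Orth(n)$-invariant because the measure on the sphere is.

\section{Proof of Theorem~\ref{thm.main}}\label{sec:proof}

Call $f\in V_L$ \emph{nondegenerate} if, for each $2\leq\ell\leq L$, the only solution $h\in H_\ell$ of
\begin{equation}\label{eq.system}
\langle f^i[s]\,f^{\ell-i}[t],\,h\rangle=0\qquad(1\leq i<\ell,\quad 1\leq s,t\leq R)
\end{equation}
is $h=0$. The following two statements are proved in Sections~\ref{sec:rank} and~\ref{sec:count}.

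\begin{proposition}\label{prop.rank}
Let $n\geq3$ and $L\geq2$. If $R\geq r_{L-1}$, then a generic $f\in V_L$ is nondegenerate.
\end{proposition}

\begin{lem}\label{lem.count}
Let $n\geq3$ and $L\geq2$. If the integer $R$ is at least $m_L/L$, then $R\geq r_{L-1}$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Let $n\geq3$. By the proposition and the lemma, we may assume that $f$ is nondegenerate. Suppose that the invariants~\eqref{eq.invariants} agree on $f$ and $u$. Then $u^0[r]=f^0[r]$ for all $r$, and the tuples $(u^1[r])_r$ and $(f^1[r])_r$ in $H_1\cong\R^n$ have the same Gram matrix. Some $g\in\Orth(n)$ therefore carries the first tuple to the second. Replacing $u$ by $g\cdot u$ does not change~\eqref{eq.invariants}, so we may assume that $u$ and $f$ agree in degrees $0$ and $1$.

Now let $2\leq\ell\leq L$, and suppose that $u$ and $f$ agree in all degrees below $\ell$. Subtracting their cubic invariants shows that $h=u^\ell[r]-f^\ell[r]$ solves~\eqref{eq.system} for each $r$. Hence $h=0$, and $u=f$ by induction.

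For $n=2$, the classical argument works for every $R\geq1$. Let $z_\ell[r]$, $0\leq\ell\leq L$, be the complex Fourier coefficients on shell $r$. A rotation by $\theta$ multiplies $z_\ell[r]$ by $e^{-\mathrm{i}\ell\theta}$. Thus the real and imaginary parts of
\[
z_0[r],\qquad |z_1[1]|^2,\qquad z_1[1]\,z_{\ell-1}[1]\,\overline{z_\ell[r]}\quad(1\leq\ell\leq L)
\]
are $\SO(2)$-invariants. Generically no $z_\ell[1]$ vanishes. The quadratic invariant fixes $z_1[1]$ up to rotation, and the cubic ones then give $z_\ell[r]$ for $\ell=1,\dots,L$ in turn.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.rank}}\label{sec:rank}

The matrix of the linear system~\eqref{eq.system} has entries polynomial in $f$, and $f$ is nondegenerate exactly when, for each $\ell$, some $m_\ell\times m_\ell$ minor is nonzero. This condition is Zariski open, so it suffices to find one nondegenerate signal.

Multiplying a pure monomial by $x_2$ or $x_3$, according to its parity, shows that $r_1\leq r_2\leq\cdots$. Hence $R\geq r_i$ for $1\leq i<L$. We can therefore choose $f$ so that, for each such $i$, the list $f^i[1],\dots,f^i[R]$ contains $\widetilde\alpha$ for every pure monomial $\alpha$ of degree $i$.

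Let $2\leq\ell\leq L$, and let $h\in H_\ell$ solve~\eqref{eq.system} for this $f$. Every reduced monomial $\mu$ of degree $\ell$ is a product $\alpha\beta$ of two pure monomials of positive degree. Indeed, if $\mu$ is pure, split off any one variable; otherwise, separate the odd-indexed variables from the even-indexed ones. Since $\mu\equiv\widetilde\alpha\,\widetilde\beta$, observation (b) and~\eqref{eq.system} give
\[
\langle\mu,h\rangle=\langle\widetilde\alpha\,\widetilde\beta,h\rangle=0.
\]
By (c), $h$ is itself congruent to a linear combination of such monomials $\mu$. So $\langle h,h\rangle=0$ by (b), and $h=0$.\qed

\subsection{Proof of Lemma~\ref{lem.count}}\label{sec:count}

If $n=3$, the pure monomials of degree $\ell\geq1$ are $x_2^\ell$, $x_3^\ell$ and $x_1x_3^{\ell-1}$, so $r_{L-1}=3$. The hypothesis $R\geq m_L/L=(2L+1)/L$ forces $R\geq3$.

For $n\geq4$, we show the dependence on $n$ in the notation and prove that
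\begin{equation}\label{eq.count}
m_L(n)\geq L\,r_{L-1}(n)\qquad\text{for all }L\geq1.
\end{equation}
Here $r_0=2$: the monomial $1$ is counted once for each parity. When monomials are counted by degree, adjoining a variable replaces the counting sequence by its partial sums. Starting from $m_\ell(3)=2\ell+1$, we get~\eqref{eq.count} for $n=4$ and $n=5$:
\begin{align*}
m_L(4)&=(L+1)^2>L(L+2), & r_{L-1}(4)&\leq L+2,\\
m_L(5)&=1^2+\dots+(L+1)^2\geq(L-1)^2+L^2+(L+1)^2>3L^2, & r_{L-1}(5)&=3L-1.
\end{align*}
Passing from $n$ to $n+2$ adjoins one variable of each parity, so it sums the sequence $m$ twice and the sequence $r$ once. Also $j(L+1-j)\geq L$ for $1\leq j\leq L$. Hence, if~\eqref{eq.count} holds for $n$, then
\[
m_L(n+2)=\sum_{j=0}^L(L+1-j)\,m_j(n)\geq\sum_{j=1}^L(L+1-j)\,j\,r_{j-1}(n)\geq L\sum_{j=1}^Lr_{j-1}(n)=L\,r_{L-1}(n+2).
\]
This proves~\eqref{eq.count} for all $n\geq4$.\qed

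\begin{remark}\label{rem.subsystem}
Proposition~4.1 of~\cite{BEKK} asserts generic full rank for a subsystem of~\eqref{eq.system} in which $s=1$ or $t=1$. Its proof treats products of coordinates of $f$ as independent variables, and the assertion does not hold in the generality stated. For $\ell=2$, the equations are $\langle f^1[1]f^1[t],h\rangle=0$ with $1\leq t\leq R$. They depend linearly on $f^1[t]\in H_1$, so their rank is at most $n$ however large $R$ is, while $m_2>n$ for $n\geq3$. We use all pairs of shells, as the numerical algorithm of~\cite{BEKK} does, and our proof shows that the two main theorems of that paper are unaffected.
\end{remark}

\section{Orbit recovery over $\SO(3)$}\label{sec:so3}

For $n=3$, the signal of Section~\ref{sec:rank} consists of the harmonic parts of $x_2^i$, $x_3^i$ and $x_1x_3^{i-1}$ on three shells. It handles all degrees at once, so the low frequencies need no separate treatment.

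\begin{proof}[Proof of Theorem~\ref{thm.so3}]
The case $L=0$ is trivial, so let $L\geq1$. A generic $f$ is nondegenerate: this is vacuous for $L=1$, and follows from Proposition~\ref{prop.rank} for $L\geq2$, since $r_{L-1}=3$. Identifying $H_1$ with $\R^3$, put
\[
D(f)=\det\bigl(f^1[1],f^1[2],f^1[3]\bigr).
\]
This is a cubic $\SO(3)$-invariant, and $D(f)\neq0$ for generic $f$. Suppose that $u$ and $f$ agree on all invariants of degree at most three. The proof of Theorem~\ref{thm.main} gives $u=g\cdot f$ for some $g\in\Orth(3)$. Then $D(f)=D(u)=\det(g)\,D(f)$, so $g\in\SO(3)$.
\end{proof}

\end{document}
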